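\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\biboptions{authoryear}

\def\S{\mathcal{S}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Po}{Po}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{proofone}{Proof of Theorem \ref{th:tune}}
\newproof{prooftwo}{Proof of Theorem \ref{th:typ}}
\newproof{proofthree}{Proof of Theorem \ref{th:worst}}

\begin{document}
\journal{}
\begin{frontmatter}

\title{Optimal tuning and complexity of Rao and Teh's algorithm for Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sampler of \citet{RT13} for hidden Markov jump processes has one free parameter, the uniformization rate $\lambda$. We determine how to choose it and how large it may have to be. For every model, data set and estimated function, we prove that $\lambda(\tau_\lambda-1)$ is non-increasing, where $\tau_\lambda$ is the integrated autocorrelation time. Consequently, raising $\lambda$ until $\tau_\lambda\leq2$ is optimal up to a factor of $2$, and this factor is sharp. We also find the exact order of the logarithm of the worst relaxation time, both for arbitrary data and for data drawn from the model. In the second case the bound does not depend on the number of states. With a suitable rate the algorithm runs in polynomial time on every finite model, whereas with the customary rate it can be exponentially slow.
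\end{abstract}

\end{frontmatter}

\section{Introduction}

A Markov jump process (MJP) moves between discrete states at random moments of continuous time. Such processes describe reaction networks, queues, the progress of diseases and molecular evolution. Usually the data consist of noisy snapshots, and the trajectory has to be sampled from its posterior distribution. The algorithm of \citet{RT13}, generalised in \citet{RT12}, does this without computing matrix exponentials. It adds virtual jumps to the current trajectory, so as to bring the total jump rate up to a level $\lambda$, and then resamples the states on the resulting grid.

A larger $\lambda$ makes each iteration more expensive but should reduce the correlation between iterations. Rao and Teh studied this trade-off by simulation and settled on twice the largest intensity of leaving a state. \citet{MN16} proved that the algorithm is geometrically ergodic for every admissible $\lambda$ if the hidden process is irreducible. Their result was extended to inhomogeneous processes and continuous time Bayesian networks in \citet{MN17}, and to a sampler for unknown parameters in \citet{ZR21}. The constants in these theorems depend on the intensities and on the data. They do not show which $\lambda$ should be used, or whether the required number of iterations grows with the number of states.

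We answer both questions. Theorem~\ref{th:tune} gives a tuning rule: increase $\lambda$ until the effective sample size is half the length of the run. The rule never loses more than a factor of $2$ against the best rate for the given model, data and estimand. Theorem~\ref{th:typ} bounds the mean relaxation time, for data drawn from the model, in terms of the number of observations and the ratio of $\lambda$ to the largest intensity. Nothing else enters this bound. Theorem~\ref{th:worst} shows that a grid of polynomial size gives relaxation time at most $2$ for all intensity matrices and all data. Each theorem comes with a matching lower bound. In particular, the customary rate can be exponentially worse than the tuned one, even for a correctly specified model with eight states.

Unlike optimal scaling rules such as that of \citet{RGG97}, our rule involves no limit and no assumption on the target. The closest results known to us concern other algorithms. \citet{STL17} show that averaging more estimators in a pseudo-marginal sampler essentially never repays its cost. Our inequality points in the opposite direction. \citet{LV25} prove that the asymptotic variance of iterated sampling importance resampling is monotone and convex in the number of proposals. Our main tool is the variance drop inequality of \citet{Ho48} and \citet{DKS01}. We use it much as \citet{MB07} and \citet{Co16} do in their proofs of the monotonicity of Fisher information.

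Section~\ref{sec:mjp} fixes the model. Section~\ref{sec:rao} describes the algorithm and the measures of its efficiency. The theorems are stated and proved in Section~\ref{sec:main}.

\section{Hidden Markov jump processes}\label{sec:mjp}

Let $X=\{X(t),\,t_0\leq t\leq t_k\}$ be a homogeneous MJP with right continuous paths on a finite or countable space $\S$. It has initial distribution $\nu$ and transition intensities $Q(s,s')$. We put $Q(s)=\sum_{s'\neq s}Q(s,s')$ and $Q(s,s)=-Q(s)$. Throughout, $q>0$ is a known number such that $Q(s)\leq q$ for all $s$; normally $q=\max_sQ(s)$. Irreducibility is not assumed.

The evidence $Y=(Y_0,\ldots,Y_k)$ is collected at fixed times $t_0<t_1<\cdots<t_k$ and has likelihood
\begin{equation}\label{eq:obs}
 L(Y|X)=\prod_{j=0}^k L_j(Y_j|X(t_j)).
\end{equation}
The factors may vanish at some states, so observations without noise are allowed. They may also be constant, so placing observations at both ends of the interval is no restriction. We write $I_j=(t_{j-1},t_j]$ and $\Delta_j=t_j-t_{j-1}$ for $j=1,\ldots,k$.

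The marginal likelihood of $Y$ is assumed to be positive and finite, and $\Pi$ denotes the posterior distribution of $X$. The symbols $\Pr$, $\Ex$ and $\Var$ refer to fixed $Y$. We write $\Ex_Y$ for the average over $Y$ drawn from its marginal distribution under the model.

\section{Uniformization and Rao and Teh's algorithm}\label{sec:rao}

Let $\lambda\geq q$. Draw a Poisson process $T$ of rate $\lambda$ on $[t_0,t_k]$, which we call the grid. Independently, draw a Markov chain $S$, the skeleton, with initial distribution $\nu$ and transition matrix $I+Q/\lambda$. If the skeleton makes one step at each point of the grid, the resulting trajectory has the prior law of $X$ \citep{Je53}. The grid consists of the set $J(X)$ of true jumps and of virtual jumps, at which the state does not change. Given $X$ and $Y$, the virtual jumps form a Poisson process with intensity $\lambda-Q(X(t))$ \citep[Proposition~2]{RT13}. Given $T$ and $Y$, the skeleton is a hidden Markov chain, which for finite $\S$ is sampled by forward filtering and backward sampling. For $\lambda>q$, Algorithm~\ref{alg} alternates these two conditional draws.

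\begin{algorithm}
\caption{One iteration of Rao and Teh's algorithm.}\label{alg}
\begin{algorithmic}
\STATE {\bf input:} trajectory $X$ and evidence $Y$.
\STATE (V) Form $T$ by adding to $J(X)$ a Poisson process with intensity $\lambda-Q(X(t))$.
\STATE (S) Draw a skeleton from $p(S|T,Y)$.
\RETURN the trajectory $X'$ determined by $(T,S)$.
\end{algorithmic}
\end{algorithm}

One may also use a separate rate $\lambda_j>q$ on each $I_j$, with the matrix $I+Q/\lambda_j$ at the grid points in $I_j$ \citep{RT12}. We allow this in Theorem~\ref{th:worst} and in the auxiliary results. In Theorems~\ref{th:tune} and~\ref{th:typ} all $\lambda_j$ are equal to $\lambda$.

From now on $(X,T)$ has the stationary law, so $X\sim\Pi$ and $T$ comes from stage (V). Put $Kf=\Ex(f(X)|T)$. The adjoint operator is $K^*g=\Ex(g(T)|X)$. The transition operator of the algorithm is $A=K^*K$, a positive self-adjoint contraction on $L^2(\Pi)$ \citep{LWK94}. Let $\rho$ be its norm on functions of mean zero. The relaxation time, and the integrated autocorrelation time of a non-constant $f\in L^2(\Pi)$, are
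\[
 R=\frac1{1-\rho},\qquad \tau_\lambda(f)=1+2\sum_{\ell\geq1}{\rm Corr}\bigl(f(X_0),f(X_\ell)\bigr),
\]
where $X_0,X_1,\ldots$ is the stationary chain. Both take values in $[1,\infty]$. By the spectral theorem,
\begin{equation}\label{eq:sup}
 \sup_f\tau_\lambda(f)=2R-1.
\end{equation}

The work in one iteration grows linearly with $\lambda$. We model it by $c(\lambda)=c_0+c_1\lambda$, with arbitrary $c_0\geq0$ and $c_1>0$. The cost of one effective sample is then
\[
 W(\lambda)=c(\lambda)\,\tau_\lambda(f).
\]

\section{Main results}\label{sec:main}

The first theorem concerns the choice of $\lambda$. Its parts (i) and (ii) hold for any likelihood, whether or not it has the form \eqref{eq:obs}.

\begin{theorem}\label{th:tune}
Let $f\in L^2(\Pi)$ be non-constant.
\begin{itemize}
\item[(i)] The function $\lambda\mapsto\lambda(\tau_\lambda(f)-1)$ is non-increasing on $(q,\infty)$.
\item[(ii)] Suppose that $\tau_\lambda(f)<\infty$ for some $\lambda$, and let
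\[
 \lambda^*=\inf\{\lambda\geq2q:\ \tau_\lambda(f)\leq2\}.
\]
Then $\lambda^*<\infty$ and $W(\lambda^*)\leq2\inf_{\lambda>q}W(\lambda)$.
\item[(iii)] Let $c(\lambda)=\lambda$, and define $\lambda^*$ by the condition $\tau_\lambda(f)\leq h$ instead, where $h>1$. The supremum of $W(\lambda^*)/\inf_{\lambda>q} W(\lambda)$ over finite models, data and $f$ is at least $\max\{h,h/(h-1)\}$.
\end{itemize}
\end{theorem}

Thus the factor $2$ is sharp, and $h=2$ is the only threshold which achieves it. The rule requires no knowledge of $c_0$ and $c_1$. The next two theorems show how large a rate it can lead to.

\begin{theorem}\label{th:typ}
Let $\lambda=\kappa q$ and let $Y$ be drawn from the model.
\begin{itemize}
\item[(i)] If $\kappa>2$, then for all $\S$, $Q$, $\nu$, observation times and likelihoods \eqref{eq:obs},
\[
 \Ex_YR\leq4\left(\frac{\kappa-1}{\kappa-2}\right)^k-3.
\]
\item[(ii)] If moreover $Y_j=X(t_j)$ for all $j$, then $\Ex_YR\leq1+4k/(\kappa-2)$.
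\item[(iii)] There is a model with eight states and equally spaced observations such that $\Ex_Y(1/R)\leq\exp(-k/(350\kappa))$ for all $k$ and all $\kappa>1$.
\end{itemize}
\end{theorem}

For $\kappa\geq3$, the supremum of $\log\Ex_YR$ over all models therefore lies between $k/(350\kappa)$ and $12k/\kappa$. The choice $\kappa=k+2$ always gives $\Ex_YR<8$, while any fixed $\kappa$ can make $R$ exponential in $k$ for typical data. For an endpoint-conditioned path ($k=1$) and $\kappa=3$ we get $\Ex_YR\leq5$ on every state space. By comparison, the mean number of trials in rejection sampling equals the number of reachable states.

\begin{theorem}\label{th:worst}
Let $2\leq d=|\S|<\infty$ and put
\[
 D_j=2d+3q\Delta_j,\qquad \Lambda=\sum_{j=1}^k\frac{D_j^2}{\lambda_j\Delta_j}.
\]
\begin{itemize}
\item[(i)] If $\lambda_j\Delta_j\geq4D_j$ for all $j$, then $\log R\leq4\Lambda$ for all $Q$, $\nu$, $L_j$ and $Y$.
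\item[(ii)] If $\Lambda\leq1/6$, then $R\leq2$. If in addition $X_0$ is obtained by applying stage (S) to a grid with $\lfloor(\lambda_j-q)\Delta_j\rfloor$ independent uniform points in each $I_j$, then
\[
 \Vert\Pr(X_\ell\in\cdot)-\Pi\Vert_{\rm tv}\leq2^{-\ell}\prod_{j=1}^k3(\lambda_j\Delta_j)^{1/4}.
\]
\item[(iii)] For every $d\geq4$, every $q$ and all observation times, there are a model and data such that, for all $\lambda_j>q$,
\[
 \log R\geq\frac1{512}\sum_{j=1}^k\frac{D_j^2}{\lambda_j\Delta_j+D_j}.
\]
\end{itemize}
\end{theorem}

For $d\geq4$ and in the range of (i), the worst value of $\log R$ thus lies between $\Lambda/640$ and $4\Lambda$. The constant rate $\lambda=6\sum_jD_j^2/\Delta_j$ satisfies (ii).

Separate rates remove the dependence on the spacings. Let $D=\sum_jD_j=2kd+3q(t_k-t_0)$. The choice $\lambda_j\Delta_j=6D_jD$ satisfies (ii) and adds on average at most $6D^2$ points per iteration. Accuracy $\varepsilon$ is then reached in $O(k\log D+\log(1/\varepsilon))$ iterations. Conversely, (iii) and the Cauchy--Schwarz inequality give $\log R\geq D^2/(512(\sum_j\lambda_j\Delta_j+D))$. Hence no choice of rates with $\sum_j\lambda_j\Delta_j=o(D^2)$ keeps $R$ bounded on all models.

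We now turn to the auxiliary results. Let $N=(N_1,\ldots,N_k)$, where $N_j=|T\cap I_j|$.

\begin{lemma}\label{lem:var}
Let $f$ have mean $0$ and variance $1$ under $\Pi$. Then
\begin{equation}\label{eq:var}
 \frac{\tau_\lambda(f)-1}2=\sup_g\bigl\{2\Ex f(X)g(T)-\Ex\Var(g(T)|X)\bigr\},
\end{equation}
where $g$ ranges over bounded measurable functions. If $f$ takes only the values $\pm1$ and $p_\pm$ are the laws of $N$ given $f(X)=\pm1$, then
\begin{equation}\label{eq:aff}
 1/R\leq\Ex\Var(f(X)|N)\leq\sum_n\sqrt{p_+(n)p_-(n)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $B=KK^*$. The left side of \eqref{eq:var} equals
\[
 \sum_{\ell\geq1}\langle f,A^\ell f\rangle=\sum_{\ell\geq0}\langle Kf,B^\ell Kf\rangle=\sup_{g\in L^2}\bigl\{2\langle Kf,g\rangle-\langle g,(I-B)g\rangle\bigr\}.
\]
The last equality follows from the spectral theorem, also when its sides are infinite. Now $\langle g,(I-B)g\rangle=\Vert g\Vert^2-\Vert K^*g\Vert^2=\Ex\Var(g(T)|X)$, and bounded functions are dense in $L^2$. This proves \eqref{eq:var}. Next,
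\[
 1/R\leq\langle f,(I-A)f\rangle=\Ex\Var(f(X)|T)\leq\Ex\Var(f(X)|N).
\]
For $f=\pm1$ the right side equals $\sum_n2p_+(n)p_-(n)/(p_+(n)+p_-(n))$. The harmonic mean is at most the geometric mean, so \eqref{eq:aff} follows. \qed
\end{proof}

The next lemma is the variance drop inequality, in the two forms we need.

\begin{lemma}\label{lem:drop}
Let $0\leq r\leq1$ and let $G$ be a bounded function.
\begin{itemize}
\item[(a)] Let $\xi_1,\ldots,\xi_n$ be independent. For $C\subset\{1,\ldots,n\}$ put $v(C)=\Var\Ex(G(\xi)|\xi_i,\,i\in C)$. If $\mathcal C$ is a random set with $\Pr(i\in\mathcal C)\leq r$ for all $i$, then $\Ex v(\mathcal C)\leq r\Var G(\xi)$.
\item[(b)] Let $U,U'$ be independent Poisson processes on $[t_0,t_k]$ with bounded intensities $\alpha,\alpha'$ such that $\alpha\leq r(\alpha+\alpha')$. Then
\[
 \Var\Ex(G(U\cup U')|U)\leq r\Var G(U\cup U').
\]
\end{itemize}
\end{lemma}
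\begin{proof}
(a) Let $G=\sum_EG_E$ be the orthogonal Hoeffding decomposition, indexed by $E\subset\{1,\ldots,n\}$. Then $v(C)=\sum_{\emptyset\neq E\subset C}\Ex G_E^2$, and $\Pr(E\subset\mathcal C)\leq r$ for every nonempty $E$.

(b) By approximation from above we may assume that $r=l/n>0$ is rational. Let $\xi_1,\ldots,\xi_n$ be independent Poisson processes with intensity $(\alpha+\alpha')/n$. Construct $U$ by retaining the points of $\xi_1\cup\cdots\cup\xi_l$ independently with probability $\alpha/(r(\alpha+\alpha'))$. Let $U'$ consist of all other points of $\xi_1\cup\cdots\cup\xi_n$. The pair $(U,U')$ has the required law, and by Jensen's inequality $\Var\Ex(G|U)\leq\Var\Ex(G|\xi_1,\ldots,\xi_l)$. By symmetry the last variance is the same for any $l$ of the processes. Apply (a) to a uniformly chosen set of size $l$. \qed
\end{proof}

\citet{MN16} derived their drift condition from a bound on the number of jumps of a conditioned Markov chain. We need a bound of this kind which is uniform over transition matrices. Inequality \eqref{eq:matrix} below is known with the sharp constant $d-1+\mu$ \citep{Ya02,XY08}; we give a short proof of a weaker version. Write $(m)_i=m(m-1)\cdots(m-i+1)$.

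\begin{lemma}\label{lem:bridge}
Let $P$ be a stochastic matrix on $d$ states and let $\mu>0$. Suppose that $\Pr(M=m)$ is proportional to $P^m(s,s')\mu^m/m!$ for some states $s,s'$. Then $\Ex(M)_i\leq(2d+3\mu)^i$ for all $i\geq0$.
\end{lemma}
\begin{proof}
Put $a_m=P^m(s,s')$. Fix a state $z$, and let $F_h$ be the probability that the chain started at $s$ first visits $z$ at time $h\geq0$. Since $P^l(s,z)\leq\sum_{h\leq l}F_h$,
\[
 \sum_{l=0}^mP^l(s,z)P^{m-l}(z,s')\leq\sum_{i=0}^m\sum_{h=0}^iF_hP^{i-h}(z,s')\leq\sum_{i=0}^ma_i.
\]
Summing over $z$ gives $(m+1)a_m\leq d\sum_{i\leq m}a_i$.

Let $w_m=\mu^m/m!$ and $m_0=\lceil3\mu\rceil$. For $m\geq m_0$ we have $w_{m+1}\leq w_m/3$. Also $w_{m_0}\leq(e\mu/m_0)^{m_0}\leq w_0$, so by unimodality $w_{m_0}\leq w_i$ for all $i\leq m_0$. Hence $\sum_{m\geq\max(i,m_0)}w_m\leq2w_i$ for every $i$. Treating $m<m_0$ and $m\geq m_0$ separately, we get
\[
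 \sum_mmw_ma_m\leq3\mu\sum_mw_ma_m+2d\sum_iw_ia_i.
\]
This holds for every pair of states. In terms of $H=\mu P$ it says that
\begin{equation}\label{eq:matrix}
 He^H\leq(2d+3\mu)e^H\quad\text{entrywise}.
\end{equation}
Since $H$ is nonnegative, iteration gives $H^ie^H\leq(2d+3\mu)^ie^H$. Finally, $\Ex(M)_i=(H^ie^H)(s,s')/e^H(s,s')$. \qed
\end{proof}

To bound $R$ we perform stage (V) in two parts. First add to $J(X)$ a Poisson process with intensity $q-Q(X(t))$, and call the result $Z$. Then put $T=Z\cup V$, where $V$ is independent of $(X,Z)$ and Poisson with intensity $\lambda_j-q$ on $I_j$. Thus $Z$ is the grid of uniformization at rate $q$. Put
\[
 M_j=|Z\cap I_j|,\qquad \mu_j=q\Delta_j,\qquad x_j=(\lambda_j-q)\Delta_j.
\]
For a vector $m$ of nonnegative integers, let $Z_m$ consist of independent points, $m_j$ of them uniform on $I_j$. A priori $Z$ is a homogeneous Poisson process, and by \eqref{eq:obs} the likelihood of $Y$ given $Z$ depends only on $M=(M_1,\ldots,M_k)$. Therefore the posterior law of $Z$ given $M=m$ is that of $Z_m$. Likewise the law of $T$ given $N=n$ is that of $Z_n$.

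Let $\Po_x(n)=\prod_je^{-x_j}x_j^{n_j}/n_j!$, with value $0$ if some $n_j<0$. For a vector $y$ with $0<y_j\leq x_j$ define
\[
 \chi(m)=\sum_{n\geq m}\frac{\Po_y(n-m)^2}{\Po_x(n)}-1,\qquad
 \psi(m)=\sum_{n\geq m}\frac{\Po_y(n-m)^2}{\Po_x(n)}\,r(m,n),
\]
where $r(m,n)=1-\prod_j(1-m_j/n_j)$ and $0/0=0$. Note that $\chi(m)$ is the chi-square divergence of $\Po_y(\cdot-m)$ from $\Po_x$, and that $r(m,n)\geq\max_jm_j/n_j$.

\begin{proposition}\label{pr:key}
For every such $y$ we have $R\leq1+2\Ex\max\{\chi(M),\psi(M)\}$.
\end{proposition}

For a mixture, the variance between components can often be bounded through their chi-square divergences from one another, as in \citet{CCN21}. That fails here, because the laws of $z\cup V$ for different sets $z$ are mutually singular. We instead compare two components with a common grid which contains both sets.

\begin{proof}
Let $U$ be a Poisson process with intensity $y_j/\Delta_j$ on $I_j$. For a bounded $G$ with $\Ex G(V)=0$ put $\bar G(z)=\Ex G(z\cup U)$. We first show that
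\begin{equation}\label{eq:claim}
 \Ex\bar G(Z_m)^2\leq\max\{\chi(m),\psi(m)\}\,\Ex G(V)^2.
\end{equation}
Let $a_n$ and $b_n$ be the mean and standard deviation of $G(Z_n)$. Then
\[
 \sum_n\Po_x(n)a_n=0,\qquad \sum_n\Po_x(n)(a_n^2+b_n^2)=\Ex G(V)^2.
\]
For $z$ with counts $m$, conditioning on the counts of $U$ gives
\[
 \bar G(z)=\sum_{n\geq m}\Po_y(n-m)G_n(z),\qquad G_n(z)=\Ex G(z\cup Z_{n-m}).
\]
The variable $G_n(Z_m)$ is distributed as the conditional expectation of $G(Z_n)$ given $m_j$ of the $n_j$ points in each $I_j$. Its mean is $a_n$. Its variance does not depend on which points are given, so choosing them uniformly in Lemma~\ref{lem:drop}(a) bounds it by $r(m,n)b_n^2$. By the inequalities of Minkowski and Cauchy--Schwarz,
\begin{align*}
 \bigl(\Ex\bar G(Z_m)\bigr)^2&=\Bigl(\sum_n\bigl[\Po_y(n-m)-\Po_x(n)\bigr]a_n\Bigr)^2\leq\chi(m)\sum_n\Po_x(n)a_n^2,\\
 \Var\bar G(Z_m)&\leq\Bigl(\sum_{n\geq m}\Po_y(n-m)\sqrt{r(m,n)}\,b_n\Bigr)^2\leq\psi(m)\sum_n\Po_x(n)b_n^2.
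\end{align*}
Adding these proves \eqref{eq:claim}.

Let $\beta=\Ex\max\{\chi(M),\psi(M)\}$, which we may assume finite. For a bounded $g$ put
\[
 u(z)=\Ex g(z\cup V),\quad \sigma^2(z)=\Var g(z\cup V),\quad w(z,z')=\Ex g(z\cup z'\cup U).
\]
Let $Z'$ be an independent copy of $Z$. Apply \eqref{eq:claim} to $G=g(z\cup\cdot)-u(z)$, then average over the counts of $Z'$ and over $z$. This gives
\[
 \Ex\bigl(w(Z,Z')-u(Z)\bigr)^2\leq\beta\,\Ex\sigma^2(Z).
\]
Since $w$ is symmetric, the same bound holds with $u(Z')$ in place of $u(Z)$. Hence
\[
 \Var u(Z)=\tfrac12\Ex\bigl(u(Z)-u(Z')\bigr)^2\leq2\beta\,\Ex\sigma^2(Z).
\]
The conditional mean and variance of $g(T)$ given $(X,Z)$ are $u(Z)$ and $\sigma^2(Z)$. So, with $v=\Ex\Var(g(T)|X)$, we have $\Ex\sigma^2(Z)\leq v$ and $\Var\Ex(g(T)|X)\leq\Var u(Z)\leq2\beta v$. The expression in braces in \eqref{eq:var} is therefore at most $2\sqrt{2\beta v}-v\leq2\beta$. Now use \eqref{eq:sup}. \qed
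\end{proof}

\begin{proofone}
Normalise $f$ as in Lemma~\ref{lem:var}, and denote the expression in braces in \eqref{eq:var} by $\Phi_\lambda(g)$.

(i) Let $q<\lambda<\lambda'$ and $r=\lambda/\lambda'$. The grid at rate $\lambda'$ can be written as $T'=T\cup U'$, where $U'$ is an independent Poisson process of rate $\lambda'-\lambda$. For a bounded $g'$ put $g(z)=\Ex g'(z\cup U')$. Then $\Ex f(X)g'(T')=\Ex f(X)g(T)$. Given $X$, the virtual jumps in $T$ have intensity $\lambda-Q(X(t))\leq r(\lambda'-Q(X(t)))$. By Lemma~\ref{lem:drop}(b),
\[
 \Var(g(T)|X)\leq r\Var(g'(T')|X).
\]
Consequently
\[
 \Phi_{\lambda'}(g')\leq2\Ex f(X)g(T)-r^{-1}\Ex\Var(g(T)|X)=r\,\Phi_\lambda(g/r).
\]
Taking suprema gives $\tau_{\lambda'}(f)-1\leq r(\tau_\lambda(f)-1)$.

(ii) Write $\tau_\lambda=\tau_\lambda(f)$. By (i), $\tau_\lambda$ decreases to $1$, so $\lambda^*<\infty$. For bounded $g$ the function $\lambda\mapsto\Phi_\lambda(g)$ is continuous, because $\Pr(T'\neq T|X)\leq(\lambda'-\lambda)(t_k-t_0)$. Hence $\tau_\lambda$ is lower semicontinuous, $\tau_{\lambda^*}\leq2$ and $W(\lambda^*)\leq2c(\lambda^*)$. Since $c(\lambda)/\lambda$ is non-increasing, (i) also shows that $c(\lambda)(\tau_\lambda-1)$ is non-increasing. There are three cases.

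If $\lambda\geq\lambda^*$, then $W(\lambda)\geq c(\lambda^*)\geq W(\lambda^*)/2$.

If $\lambda<\lambda^*$ and $\lambda^*>2q$, take $\lambda'$ with $\max\{\lambda,2q\}<\lambda'<\lambda^*$. Then $\tau_{\lambda'}>2$, so
\[
 W(\lambda)\geq c(\lambda)(\tau_\lambda-1)\geq c(\lambda')(\tau_{\lambda'}-1)\geq c(\lambda').
\]
Letting $\lambda'\uparrow\lambda^*$ gives $W(\lambda)\geq c(\lambda^*)\geq W(\lambda^*)/2$.

If $q<\lambda<\lambda^*=2q$, then $c(\lambda)\geq c(\lambda^*)/2$, so
\[
 W(\lambda)=c(\lambda)+c(\lambda)(\tau_\lambda-1)\geq\tfrac12c(\lambda^*)+c(\lambda^*)(\tau_{\lambda^*}-1)\geq\tfrac12W(\lambda^*).
\]

(iii) Let $t_j=j$ and fix $n\geq1$. The states are the pairs $(i,l)$ with $1\leq i\leq k$ and $0\leq l\leq n$, together with an absorbing state $\dagger$. The transitions $(i,l)\to(i,l+1)$ for $l<n$ and $(i,n)\to\dagger$ have rate $q$, and $\nu$ is uniform on the states $(i,0)$. Let $L_j$ be the indicator of $\{(i,n):i\leq j\}\cup\{(i,0):i>j\}$. Under $\Pi$ the label $i$ is uniform, and the trajectory makes exactly $n$ jumps, placed uniformly in $I_i$. Virtual jumps have intensity $\lambda-q$. Stage (S) chooses uniformly among all sets of $n$ grid points which lie in a common interval. We use two versions of this model. In both, $\tau_\lambda$ is continuous in $\lambda$, so $\tau_{\lambda^*}=h$ whenever $\lambda^*>2q$.

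First take $k=1$, $q=1$ and $f(X)=\sum_{t\in J(X)}(t-1/2)$. Then $Af=pf$ with $p=\Ex[n/(n+v)]$, where $v$ is Poisson with mean $\lambda-1$. Thus $\tau_\lambda=(1+p)/(1-p)$. If $\lambda=an$ with $a>0$ fixed and $n\to\infty$, then $\tau_\lambda\to1+2/a$ and $W(\lambda)/n\to a+2$. Hence $\lambda^*/n\to2/(h-1)$ and $W(\lambda^*)/n\to2h/(h-1)$, whereas $\limsup_n\inf_\lambda W(\lambda)/n\leq2$. This gives the lower bound $h/(h-1)$.

Next let $f$ be a centred function of the label. By symmetry it is an eigenfunction with eigenvalue $(kp-1)/(k-1)$, where $p$ is now the probability that the label is retained. Put $\lambda_0=(n!/k)^{1/n}$, $q=\lambda_0^2$ and $\lambda=a\lambda_0$, and let $k\to\infty$ with $n$ and $a$ fixed. With probability tending to one, the current interval receives no virtual jump and no interval receives more than $n$. The number of intervals which receive exactly $n$ is asymptotically Poisson with mean $a^n$. Therefore $p\to(1-e^{-a^n})/a^n$. As $n\to\infty$, this limit tends to $1$ for $a<1$ and to $0$ for $a>1$. Given a small $\varepsilon>0$, we can thus choose $n$ and then $k$ so that
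\[
 2q<(1-\varepsilon)\lambda_0,\qquad\tau_{(1-\varepsilon)\lambda_0}>h,\qquad\tau_{(1+\varepsilon)\lambda_0}<1+\varepsilon.
\]
Then $W(\lambda^*)/\inf_\lambda W(\lambda)\geq h(1-\varepsilon)/(1+\varepsilon)^2$, which gives the lower bound $h$. \qed
\end{proofone}

\begin{remark}
The proof of (i) and (ii) also applies to the supremum of $\tau_\lambda(f)$ over any family of functions. If the autocorrelation time at a pilot rate $\lambda\geq2q$ is $\tau>2$, then (i) gives $\lambda\leq\lambda^*\leq\lambda(\tau-1)$. When the data are uninformative, Lemma~\ref{lem:drop}(b) applied to $Z$ and $V$ gives $\rho\leq q/\lambda$, so $\lambda^*\in[2q,3q]$. In that case the rule is close to Rao and Teh's recommendation.
\end{remark}

\begin{prooftwo}
(i) Apply Proposition~\ref{pr:key} with $y_j=x_j-\mu_j=(\kappa-2)\mu_j$. The average over $Y$ of the posterior law of $M$ is its prior law $\Po_\mu$. Since $\chi$ and $\psi$ are nonnegative and do not depend on $Y$,
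\[
 \Ex_YR\leq1+2\sum_m\Po_\mu(m)\bigl(\chi(m)+\psi(m)\bigr).
\]
Let $\theta=\mu_j/x_j=1/(\kappa-1)$. In a single coordinate, with $v=n-m$,
\[
 \Po_\mu(m)\frac{\Po_y(v)^2}{\Po_x(m+v)}=\Po_y(v)\binom{m+v}m\theta^m(1-\theta)^v.
\]
By the negative binomial series, the sum of the right side over $m$ is $\Po_y(v)/(1-\theta)$. If we insert the factor $1-m/(m+v)$, the sum becomes $\Po_y(v)$. Indeed, for $v\geq1$ the binomial coefficient turns into $\binom{m+v-1}m$, and for $v=0$ only the term $m=0$ remains. Summing over $v$ and multiplying over the coordinates, we obtain
\[
 \sum_m\Po_\mu(m)\chi(m)=\sum_m\Po_\mu(m)\psi(m)=(1-\theta)^{-k}-1.
\]
As $1/(1-\theta)=(\kappa-1)/(\kappa-2)$, this proves (i).

(ii) The pieces of $X$ on the intervals $I_j$ are now independent under $\Pi$, and the algorithm updates them independently. So $A$ is a tensor product and $R=\max_jR_j$, where $R_j$ is the relaxation time for the $j$th piece. Part (i) for one interval gives $\Ex_Y(R_j-1)\leq4/(\kappa-2)$. Finally, $R-1\leq\sum_j(R_j-1)$.

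(iii) We use two processes which have the same law at the observation times, in the manner of \citet{Sp67}. Let $\S=\mathbb Z_4\times\{-1,1\}$, with transitions $(s,\eta)\to(s+\eta,\eta)$ at rate $q$. This is a wheel with four positions which turns in a hidden direction $\eta$. It starts at position $0$ with $\eta$ uniform. Let $\Delta_j=\pi/q$, and let $Y_j$ be the position at time $t_j$.

Let $\Ex_\pm$ denote expectation given $\eta=\pm1$, without conditioning on $Y$. Under either law the $M_j$ are independent Poisson variables with mean $\pi$, and $Y_j-Y_{j-1}=\pm M_j$ modulo $4$. With $\mathrm i=\sqrt{-1}$,
\[
 \Ex_\pm\,\mathrm i^{M_1}=e^{\pi(\mathrm i-1)}=-e^{-\pi},\qquad \Ex_\pm(M_1-\pi)\,\mathrm i^{M_1}=-\pi(\mathrm i-1)e^{-\pi}.
\]
The first number is real, so $M_1$ is equally likely to be $1$ or $3$ modulo $4$. Hence $Y$ is independent of $\eta$, and $f=\eta$ has posterior mean zero for every $Y$. Averaging \eqref{eq:aff} over $Y$ and using independence between intervals, we get
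\[
 \Ex_Y(1/R)\leq b^k,\qquad b=\sum\sqrt{P_+P_-},
\]
where $P_\pm$ are the laws of $(Y_1,N_1)$ given $\eta=\pm1$.

Let $\varphi=(N_1-\kappa\pi)\sin(\pi Y_1/2)$. The variable $N_1-M_1$ is Poisson with mean $(\kappa-1)\pi$ and is independent of $M_1$. So $\Ex_\pm\varphi=\mp\pi e^{-\pi}$ and $\Ex_\pm\varphi^2\leq\kappa\pi$. By the Cauchy--Schwarz inequality,
\[
 (2\pi e^{-\pi})^2\leq\sum\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2\sum\varphi^2\bigl(\sqrt{P_+}+\sqrt{P_-}\bigr)^2\leq2(1-b)\cdot4\kappa\pi.
\]
Thus $1-b\geq\pi e^{-2\pi}/(2\kappa)\geq1/(350\kappa)$. \qed
\end{prooftwo}

\begin{remark}
The condition $\kappa>2$ in (i) cannot be dropped. Let $k=1$ and $\mu=q\Delta_1=\log2$, and let $X$ be a Poisson counting process of rate $q$ started at $0$. At time $t_1$, a state $m\geq1$ emits the value $m$, while state $0$ emits $m\geq1$ with probability $\mu^m/m!$. Then $Y_1=m$ has probability $\mu^m/m!$, and given this value the final states $0$ and $m$ are equally likely. A move from the former to the latter needs at least $m$ virtual jumps, so $1/R\leq2((\kappa-1)\mu)^m/m!$. Hence $\Ex_YR\geq\frac12\sum_{m\geq1}(\kappa-1)^{-m}$. This is infinite for $\kappa\leq2$ and equals $1/(2(\kappa-2))$ otherwise.
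\end{remark}

\begin{proofthree}
(i) Apply Proposition~\ref{pr:key} with $y=x$. In a single coordinate, $\Po_x(v)/\Po_x(v+m)=(v+m)_m/x^m$. So, if the $v_j$ are Poisson with means $x_j$,
\[
 1+\chi(m)=\prod_j\frac{\Ex(v_j+m_j)_{m_j}}{x_j^{m_j}},\quad
 1+\chi(m)-\psi(m)=\prod_j\frac{\Ex(v_j+m_j-1)_{m_j}}{x_j^{m_j}}.
\]
Each factor of the second product is at least $\Ex v_j^{m_j}/x_j^{m_j}\geq1$. Hence $\psi\leq\chi$ and $R\leq1+2\Ex\chi(M)$. By Vandermonde's identity and $\Ex(v_j)_i=x_j^i$, the factors of the first product are $\gamma(m_j,x_j)$, where
\[
 \gamma(m,x)=\sum_{i\geq0}\frac{(m)_i^2}{i!\,x^i}.
\]

Condition on $X(t_0),\ldots,X(t_k)$. The $M_j$ are then independent, with laws as in Lemma~\ref{lem:bridge} for $P=I+Q/q$ and $\mu=\mu_j$. Thus the $i$th conditional factorial moment of $M_j$ is at most $D_j^i$. Use the identity $(m)_i^2=\sum_{l=0}^i\binom il^2l!\,(m)_{2i-l}$ and write $i=l+s$. The conditional mean of $\gamma(M_j,x_j)$ is then at most
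\[
 \sum_{s\geq0}\frac1{s!}\Bigl(\frac{D_j^2}{x_j}\Bigr)^s\sum_{l\geq0}\binom{l+s}l\Bigl(\frac{D_j}{x_j}\Bigr)^l=\frac{x_j}{x_j-D_j}\exp\Bigl(\frac{D_j^2}{x_j-D_j}\Bigr),
\]
which is at most $\exp\bigl(D_j(D_j+1)/(x_j-D_j)\bigr)$. Since $\mu_j\leq D_j/3$ and $\lambda_j\Delta_j\geq4D_j$, we have $x_j-D_j\geq\frac23\lambda_j\Delta_j$. Since $D_j\geq4$, we have $D_j+1\leq\frac54D_j$. It follows that $1+\Ex\chi(M)\leq e^{2\Lambda}$ and $R\leq2e^{2\Lambda}-1\leq e^{4\Lambda}$.

(ii) If $\Lambda\leq1/6$, then $\lambda_j\Delta_j\geq6D_j^2$, so (i) gives $R\leq e^{2/3}<2$ and $\rho<1/2$. Let $n_j=\lfloor x_j\rfloor$. The law of $X_0$ is the stationary law of $X$ given $N=n$, so its density with respect to $\Pi$ is at most $1/\Pr(N=n)$. For every $m$,
\[
 \frac{\Po_x(n-m)}{\Po_x(n)}\geq\prod_j\prod_{i=1}^{m_j}\Bigl(1-\frac i{x_j}\Bigr)_+\geq1-\sum_j\frac{m_j(m_j+1)}{2x_j}.
\]
By Lemma~\ref{lem:bridge}, $\Ex M_j(M_j+1)\leq D_j^2+2D_j\leq\frac32D_j^2$. Also $x_j\geq\frac34\lambda_j\Delta_j$. Hence
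\[
 \Pr(N=n)=\Ex\Po_x(n-M)\geq(1-\Lambda)\Po_x(n)\geq\tfrac56\Po_x(n).
\]
The value $n_j$ is a mode of the Poisson law with mean $x_j\geq1$. By Chebyshev's inequality its probability is at least $\frac34/(4\sqrt{x_j}+1)\geq3/(20\sqrt{x_j})$. So the density of $X_0$ is at most $\prod_j8\sqrt{x_j}$, and its $L^2(\Pi)$ norm is at most $\prod_j3x_j^{1/4}$. The total variation distance after $\ell$ steps is bounded by $\rho^\ell$ times this norm.

(iii) Let $\S=\{*,\dagger\}\cup\mathbb Z_{d-2}$. The transitions are $*\to\dagger$ at rate $q$, and $s\to s+1$ on $\mathbb Z_{d-2}$ at rate $q/2$. Let $L_j$ be the indicator of $\{*,\,-j\bmod(d-2)\}$. A trajectory consistent with the data either stays at $*$, or moves on the cycle and makes at least $d-3$ jumps in each $I_j$. Choose $\nu$ so that both cases have posterior probability $1/2$. Let $f=1$ in the first case and $f=-1$ in the second.

Given $f=1$, the $N_j$ are independent Poisson variables with means $x_j$. Given any trajectory with $f=-1$, each $N_j$ is at least $d-3$ plus the number of virtual jumps in $I_j$, and these numbers are independent Poisson with means $x_j+\mu_j/2$. Put $\delta_j=d-3+\mu_j/2$ and $z_j=\sqrt{1+\delta_j/x_j}$. By the Cauchy--Schwarz inequality and the bound $1/z\leq e^{1/z-1}$,
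\begin{align*}
 \Bigl(\sum_n\sqrt{p_+(n)p_-(n)}\Bigr)^2
 &\leq\Ex\Bigl(\prod_jz_j^{N_j}\Big|f=1\Bigr)\,\Ex\Bigl(\prod_jz_j^{-N_j}\Big|f=-1\Bigr)\\
 &\leq\exp\sum_j\bigl[x_j(z_j-1)+(x_j+\delta_j)(1/z_j-1)\bigr]\\
 &=\exp\Bigl(-\sum_j\bigl(\sqrt{x_j+\delta_j}-\sqrt{x_j}\bigr)^2\Bigr).
\end{align*}
Now \eqref{eq:aff} gives $\log R\geq\sum_j\delta_j^2/(8(x_j+\delta_j))$. For $d\geq4$ we have $\delta_j\geq D_j/8$ and $x_j+\delta_j\leq\lambda_j\Delta_j+D_j$, which yields the stated bound. \qed
\end{proofthree}

\begin{remark}
The examples in Theorems~\ref{th:typ}(iii) and~\ref{th:worst}(iii) are reducible only for simplicity. In both, $f$ is a function of $X(t_0)$, and the upper bound $\Ex\Var(f(X)|N)/\Var f(X)$ on $1/R$ is continuous in $Q$. Fix the observation times and the rates $\lambda_j$, and replace $Q$ by $(1-\varepsilon)Q+\varepsilon Q'$, where $Q'$ is irreducible and $Q'(s)\leq q$. For small $\varepsilon$ the bounds change arbitrarily little. Exponential slowness thus also occurs among the models for which \citet{MN16} proved geometric ergodicity.
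\end{remark}

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2021)]{CCN21}
Chen, H.-B., Chewi, S., Niles-Weed, J., 2021. Dimension-free log-Sobolev inequalities for mixture distributions. J. Funct. Anal. 281, 109236.

\bibitem[Courtade(2016)]{Co16}
Courtade, T.A., 2016. Monotonicity of entropy and Fisher information: a quick proof via maximal correlation. arXiv:1610.04174.

\bibitem[Dembo et~al.(2001)]{DKS01}
Dembo, A., Kagan, A., Shepp, L.A., 2001. Remarks on the maximum correlation coefficient. Bernoulli 7, 343--350.

\bibitem[Hoeffding(1948)]{Ho48}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

\bibitem[Jensen(1953)]{Je53}
Jensen, A., 1953. Markoff chains as an aid in the study of Markoff processes. Skand. Aktuarietidskr. 36, 87--91.

\bibitem[Laitinen and Vihola(2025)]{LV25}
Laitinen, P., Vihola, M., 2025. Iterated sampling importance resampling with adaptive number of proposals. arXiv:2512.00220.

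\bibitem[Liu et~al.(1994)]{LWK94}
Liu, J.S., Wong, W.H., Kong, A., 1994. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika 81, 27--40.

\bibitem[Madiman and Barron(2007)]{MB07}
Madiman, M., Barron, A., 2007. Generalized entropy power inequalities and monotonicity properties of information. IEEE Trans. Inform. Theory 53, 2317--2329.

\bibitem[Miasojedow and Niemiro(2016)]{MN16}
Miasojedow, B., Niemiro, W., 2016. Geometric ergodicity of Rao and Teh's algorithm for homogeneous Markov jump processes. Statist. Probab. Lett. 113, 1--6. arXiv:1512.00736.

\bibitem[Miasojedow and Niemiro(2017)]{MN17}
Miasojedow, B., Niemiro, W., 2017. Geometric ergodicity of Rao and Teh's algorithm for Markov jump processes and CTBNs. Electron. J. Stat. 11, 4629--4648.

\bibitem[Rao and Teh(2012)]{RT12}
Rao, V., Teh, Y.W., 2012. MCMC for continuous-time discrete-state systems. Advances in Neural Information Processing Systems 25.

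\bibitem[Rao and Teh(2013)]{RT13}
Rao, V., Teh, Y.W., 2013. Fast MCMC sampling for Markov jump processes and extensions. J. Mach. Learn. Res. 14, 3295--3320.

\bibitem[Roberts et~al.(1997)]{RGG97}
Roberts, G.O., Gelman, A., Gilks, W.R., 1997. Weak convergence and optimal scaling of random walk Metropolis algorithms. Ann. Appl. Probab. 7, 110--120.

\bibitem[Sherlock et~al.(2017)]{STL17}
Sherlock, C., Thiery, A.H., Lee, A., 2017. Pseudo-marginal Metropolis--Hastings sampling using averages of unbiased estimators. Biometrika 104, 727--734.

\bibitem[Speakman(1967)]{Sp67}
Speakman, J.M.O., 1967. Two Markov chains with a common skeleton. Z. Wahrsch. Verw. Gebiete 7, 224.

\bibitem[Xue and Ye(2008)]{XY08}
Xue, J., Ye, Q., 2008. Entrywise relative perturbation bounds for exponentials of essentially non-negative matrices. Numer. Math. 110, 393--403.

\bibitem[Yao(2002)]{Ya02}
Yao, R., 2002. A proof of the steepest increase conjecture of a phase-type density. Stoch. Models 18, 1--6.

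\bibitem[Zhang and Rao(2021)]{ZR21}
Zhang, B., Rao, V., 2021. Efficient parameter sampling for Markov jump processes. J. Comput. Graph. Statist. 30, 25--42.

\end{thebibliography}

\end{document}
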